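# Using Instruments Without Finding Them: Efficient Identification in Well-Conditioned Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal instruments (tsIVs) identify effects in linear structural causal models that instrumental cutsets miss, but deciding whether one exists is NP-complete. We show that such an instrument need not be found in order to be used. Suppose that the covariance matrices of the $n$ variables and of their errors have eigenvalues in $[1/\kappa,\kappa]$, for a known $\kappa$. We give a semidefinite program of size $n^{\mathrm{poly}(\kappa)}$ that produces valid intervals for all direct and total effects. If an effect has a tsIV of any order whose denominator matrix has least singular value at least $1/\kappa$, its interval has length $O_\kappa(\sqrt{n/N})$ from $N\ge C_\kappa n^2$ Gaussian samples. Finding the instrument remains NP-hard under the same assumptions. More generally, the program recovers the value of every well-conditioned estimand that solves a linear system in the covariances and stays correct for vector-valued variables. Repeating it accommodates auxiliary variables, with a loss of precision exponential in the number of rounds. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method avoids an exponential loss.

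## 1 Introduction

An investigator who cannot experiment must compute causal effects from observations and from assumptions about how they were generated. In a linear structural causal model (SCM), the observations are summarized by a covariance matrix, and the assumptions by a diagram. The usual procedure has two steps: search the diagram for a pattern that justifies a formula, then evaluate that formula on the data.

The patterns have become steadily more general. Instrumental variables (Wright, 1928) were followed by instrumental sets (Brito & Pearl, 2002), the half-trek criterion (Foygel et al., 2012), and auxiliary variables (Chen et al., 2016). Weihs et al. (2018) used trek separation (Sullivant et al., 2010) to express effects as ratios of minors of the covariance matrix.

Kumor et al. (2019) named this last pattern a *tsIV* and proved that deciding its existence is NP-complete. They concluded that the method does not scale, and isolated a tractable criterion, the instrumental cutset (IC), later extended to auxiliary cutsets (Kumor et al., 2020).

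Later work has not removed this obstacle. Tree-shaped diagrams admit a complete randomized polynomial-time algorithm (Gupta & Bläser, 2024), while the general algorithm of Dörfler et al. (2024) takes exponential time. Hollering et al. (2026) find formulas of a prespecified degree in quasi-polynomial time, but the degree of a tsIV formula can grow linearly with the diagram. With hidden variables, the criterion of Sturma & Drton (2025) is checked by integer programming.

However, the investigator wants the *effect*, and the hardness result concerns the *search*. We separate the two. Our algorithm never selects an instrument. It solves a convex relaxation of the model's equations, and the instrument appears only in the proof that this relaxation is accurate.

We assume that the model is well conditioned, with a known bound $\kappa$, and that the instrument is strong, in the sense of Section 2. Our contributions are as follows.

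- For fixed $\kappa$, we compute in polynomial time every effect that has a strong tsIV. The order of the tsIV and the degrees of the diagram are unrestricted, and the other parameters need not be identifiable. Finding such a tsIV is still NP-hard.
- We extend the guarantee to all strong *dimension-free estimands*, a class defined without reference to a graphical pattern. It allows hidden nodes and total effects.
- We show that iterating over previously identified coefficients costs a polynomial factor in precision per round. Unless $\mathsf{NP}=\mathsf{RP}$, exponential accumulation is unavoidable in polynomial time, even when ICs identify every coefficient and $O(\log n)$ samples determine the sign of the effect.

| Task, for a fixed bound $\kappa$ | Result |
|---|---|
| Find a strong tsIV | NP-hard for $\kappa\ge 9$ (Theorem 4.1) |
| Compute an effect that has a strong tsIV | Polynomial time and samples (Corollary 5.1) |
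| Compute an effect that has a strong dimension-free estimand of polynomial size | Polynomial time and samples (Theorem 5.1) |
| Compute an effect that needs $r$ rounds of strong tsIVs | Input error $n^{-O(r)}$ suffices (Theorem 5.1); hard at error $2^{1-r}$ for some fixed $\kappa$ (Theorem 5.2) |

*Table 1: Summary of results.*

The algorithm is numerical. It does not decide generic identifiability or output a symbolic formula, and its exponent grows with $\kappa$.

Our relaxation belongs to the sum-of-squares hierarchy (Parrilo, 2000; Lasserre, 2001; Henrion & Lasserre, 2006). Turning low-degree identifiability proofs into estimators is an established method (Barak et al., 2014; Raghavendra et al., 2018). Semidefinite programs have also been used to test latent causal structures (Kela et al., 2020). What we add is that rank arguments of unbounded size have proofs of bounded degree in well-conditioned models.

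## 2 Preliminaries

A diagram $G=(V,D,B)$ has $n$ nodes, an acyclic set $D$ of directed edges, and a set $B$ of bidirected edges. A model on $G$ is a system $X=\Lambda^TX+\epsilon$, where $\Lambda=(\lambda_{uv})$ is supported on $D$. The error covariance $\Omega=(\omega_{uv})$ is positive definite, with off-diagonal support in $B$. We write
$$R=I-\Lambda,\qquad \Gamma=R^{-1},\qquad \Sigma=\Gamma^T\Omega\Gamma .$$
A set $O\subseteq V$ is measured, and $\Sigma_O$ is the corresponding block of $\Sigma$. A *target* is a direct effect $\lambda_{xy}$ or a total effect $\Gamma_{xy}$. A circle, as in $\Sigma^\circ$, marks true values. For real matrices, $\|\cdot\|$ is the operator norm and $\sigma_k$ is the $k$th largest singular value.

**Definition 2.1.** For an integer $\kappa\ge2$, a model is **$\kappa$-regular** if all eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/\kappa,\kappa]$.

Since $\Omega=R^T\Sigma R$, regularity implies $\|R\|,\|\Gamma\|\le\kappa$.

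Given a set $\mathcal E\subseteq D$ of edges with known coefficients, the *auxiliary variable* $v^*$ is $X_v-\sum_{u\to v\in\mathcal E}\lambda_{uv}X_u$. We use the following version of the auxiliary flow graph of Kumor et al. (2019). It has top nodes $v,v^*$ and bottom nodes $v'$, all of capacity one, and these edges:

1. $v\to v^*$, with weight $1$.
2. For each $u\to v\in D$, the edge $u'\to v'$, together with $v\to u$ if $u\to v\in\mathcal E$ and $v^*\to u$ otherwise. Both have weight $\lambda_{uv}$.
3. $u^*\to v'$, with weight $\omega_{uv}$, whenever $u=v$ or $u\leftrightarrow v$.

The sum of path weights from a top node to a bottom node is the covariance of the corresponding variables. When $\mathcal E=\emptyset$, we merge $v$ with $v^*$.

**Definition 2.2.** Let $x\to y\in D\setminus\mathcal E$. Let $S$ be a set of variables and auxiliary variables, and let $T$ be a set of nodes excluding $x$, $y$ and the descendants of $y$. Assume that $S$, $T$, $x$ and $y^*$ involve only measured nodes. The pair $(S,T)$ is a **tsIV of order $k$** for $\lambda_{xy}$ if the maximum flow from $S$ to $T'\cup\{y'\}$ is less than $k$ after deleting $x'\to y'$ and the known edges into $y'$. Its **strength** is
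$$\sigma_k\big(\Sigma^\circ_{S,T\cup\{x\}}\big)\big/\|A_S\|,$$
where the columns of $A_S$ express the members of $S$ in terms of $X$.

Without auxiliary variables, $\|A_S\|=1$. The criterion of Weihs et al. (2018) is the case $|S|=|T|+1=k$, with a second flow condition that makes the strength generically positive. ICs and the auxiliary tsIVs of Kumor et al. (2019) are also instances. We allow larger $S$ and $T$ because surplus variables can increase the strength.

## 3 Reasoning About Inverses in a Convex Program

A tsIV works because of a dimension count. If a matrix factors through $k-1$ dimensions, and $k-1$ of its columns are independent, then those columns span the rest. Algebraically, this rests on the implication
$$\Phi\Psi=I\ \Longrightarrow\ \Psi\Phi=I\qquad\text{for square matrices.}\tag{1}$$
Low-degree manipulation of equations cannot establish (1): its degree in the polynomial calculus is linear in the dimension (Galesi et al., 2023). In this section we show that norm bounds change the situation.

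**Definition 3.1.** A **pseudo-expectation of level $d$** is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $2d$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}z^2\ge0$ whenever $\deg z\le d$. For matrices of polynomials of degree at most $d$, put
$$\langle Y,Z\rangle=\tilde{\mathbb E}\operatorname{tr}(Y^TZ),\qquad \|Y\|_\sim=\langle Y,Y\rangle^{1/2}.$$
A matrix $Y$ of declared degree $\delta$ is **$c$-bounded** if
$$\|Yz\|_\sim\le c\|z\|_\sim\quad\text{and}\quad\|Y^Tz\|_\sim\le c\|z\|_\sim$$
for all polynomial vectors $z$ of matching length and degree at most $d-\delta$.

A declared degree is an upper bound on the degrees of the entries. It adds under products and takes the maximum under sums. Each boundedness requirement is a pair of linear matrix inequalities in the values of $\tilde{\mathbb E}$ on monomials. Evaluation at a point where $\|Y\|\le c$ satisfies it.

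**Theorem 3.1 (Inversion).** *There is an absolute constant $c_0$ with the following property. Let $a\ge2$ and $0\le\varepsilon\le1$. Let $\Phi,\Psi$ be $a$-bounded $p\times p$ matrices of declared degree $\delta\ge1$, and suppose that $I-\Phi\Psi$ is $\varepsilon$-bounded. If $d\ge a^{c_0}\delta$, then*
$$\|I-\Psi\Phi\|_\sim\le a^{c_0}\sqrt p\,\varepsilon .$$

The required level does not depend on $p$. To see why, take $\varepsilon=0$. Then $\Delta=I-\Psi\Phi$ is idempotent and has trace zero. A symmetric idempotent has $\operatorname{tr}\Delta=\operatorname{tr}\Delta^T\Delta$, so it would vanish. In general, we compare $\Delta$ with a polynomial approximation to the orthogonal projection onto its range. The approximation error is proportional to $\|\Delta\|_\sim^2$, so a fixed relative accuracy suffices.

This idea goes back to Kaplansky's (1969) theorem on idempotents in group algebras and its elementary proof by Passman (1971). Appendix A.2 gives the low-degree, error-tolerant version that we need.

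## 4 On Searching for Strong tsIVs

One might suspect that regularity and strength make the search itself easy, or that they bring the effect within reach of ICs. Neither is true.

**Theorem 4.1.** *From a 3-CNF formula with at least two clauses, one can construct in polynomial time a fully measured diagram, an edge $x\to y$, and a $9$-regular model. With no coefficients known in advance, they satisfy:*

1. *No edge has an instrumental cutset.*
2. *If the formula is satisfiable, $\lambda_{xy}$ has a tsIV of strength at least $1/9$.*
3. *Any tsIV of positive strength for $\lambda_{xy}$ yields a satisfying assignment in polynomial time.*

In the construction, the source side of the cut must select a literal from every clause, and the sink side must select a value for every variable. Bidirected edges prevent the two selections from contradicting each other. Encoding conflicts by bidirected edges follows Kumor et al. (2019), although our diagram is different.

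Our algorithm computes $\lambda_{xy}$ on all satisfiable instances of this family. There is no contradiction, because it never produces $S$ or $T$.

## 5 Dimension-Free Estimands

Many identification formulas solve a linear system whose entries are covariances. They can be written as Schur complements.

**Definition 5.1.** An **estimand** is an $(m+1)\times(m+1)$ matrix function
$$F(\Sigma_O)=F_0+P^T(I_q\otimes\Sigma_O)Q=\begin{pmatrix}L&c\\ b^T&a\end{pmatrix},$$
where $q\ge1$, the matrices $F_0,P,Q$ are real constants, and $L$ is $m\times m$. Its **value** is $a-b^TL^{-1}c$, and its **size** is $m+nq$. It is **$\kappa$-strong** if $\|F_0\|$, $\|P\|$, $\|Q\|$ and $\|L(\Sigma_O^\circ)^{-1}\|$ are at most $\kappa$.

The constants may depend on the true model, since the algorithm will never see them.

A *$t$-dimensional model* on $G$ has a vector in $\mathbb R^t$ at each node. The entries of $\Lambda$ and $\Omega$ become $t\times t$ blocks with the same zero pattern. We evaluate an estimand there by replacing each covariance with its block, and each constant with that multiple of $I_t$.

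**Definition 5.2.** An estimand for a target is **dimension-free given $\mathcal E$** if its value equals the target's block whenever $L$ is invertible. This must hold for every $t\ge1$ and every $t$-dimensional model with $\Lambda_e=\lambda_e^\circ I_t$ for all $e\in\mathcal E$.

For example, the instrumental variable formula $\Sigma_{zx}^{-1}\Sigma_{zy}$ remains correct for vectors. Formulas whose correctness depends on commuting two unknown coefficients fall outside the class.

**Lemma 5.1.** *In a $\kappa$-regular model, a tsIV of strength at least $1/\kappa$, relative to known edges $\mathcal E$, gives a $2\kappa$-strong estimand of size at most $2n$ that is dimension-free given $\mathcal E$.*

Identification often proceeds in stages. For fixed $\kappa$ and $\nu$, a target has **depth at most $r$** if it has a $\kappa$-strong estimand of size at most $\nu$ that is dimension-free given some set of edges of depth at most $r-1$. No edge has depth zero.

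### 5.1 Efficient Algorithm for Computing Effects

The model's equations say that two symmetric matrices are inverse to each other:
$$H=\begin{pmatrix}-\Omega&R^T\\ R&0\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}0&\Gamma\\ \Gamma^T&\Sigma\end{pmatrix}.\tag{2}$$
The unknowns of our program are the free entries of $\Lambda$ and $\Omega$, and a symmetric $2n\times2n$ matrix $K$ standing for $H^{-1}$. Let $K_O$ be the block of $K$ in the position of $\Sigma_O$. Every target is one of these unknowns.

Given an estimate $\hat\Sigma$ and a tolerance $\eta$, we require:
$$H\text{ and }K\text{ are }3\kappa\text{-bounded},\qquad HK-I\text{ is }\eta\text{-bounded},\qquad K_O-\hat\Sigma\text{ is }2\eta\text{-bounded}.\tag{3}$$

> **Algorithm 1.** EffectIntervals$(G,O,\hat\Sigma,\kappa,\eta,r)$
>
> 1. Let $\mathcal C$ be the constraints (3), and let $d=\kappa^{c_1}$ for a sufficiently large absolute integer $c_1$.
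> 2. Repeat $r$ times:
>    - For each target $g$, minimize and maximize $\tilde{\mathbb E}g$ over pseudo-expectations of level $d$ satisfying $\mathcal C$. Let $I_g$ be this range, extended at each end by an amount between $\eta$ and $2\eta$.
>    - For each direct effect $g$, add to $\mathcal C$ that $g-\operatorname{midpoint}(I_g)$ is $\tfrac12|I_g|$-bounded.
> 3. Return the intervals $I_g$.

**Theorem 5.1.** *Suppose that the true model is $\kappa$-regular and $\|\hat\Sigma-\Sigma_O^\circ\|\le\eta$, where $\hat\Sigma$ and $0<\eta\le1$ are rational. There is a constant $C=\kappa^{O(1)}$ such that:*

1. *Algorithm 1 runs in time $n^{\kappa^{O(1)}}$ times a polynomial in $r$ and the input length.*
2. *Every interval contains the true value of its target, whether or not that target is identifiable.*
3. *Put $w_r=C(Cn^2)^{r-1}\eta$. For any size bound $\nu$ with $w_r\le\nu^{-1/2}$, every target of depth at most $r$ has an interval of length at most $w_r$.*

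For $r=1$, the length is $C\eta$. Up to a factor depending only on $\kappa$, this is the error bound obtained by substituting $\hat\Sigma$ into the unknown estimand.

The proof has three steps. A dimension-free estimand forces a large zero block in a matrix that is affine in the parameters. This block, the algebraic counterpart of a cutset, gives a factorization with bounded factors of constant degree. Theorem 3.1 then carries out the dimension count.

**Corollary 5.1.** *Fix $\kappa$, and suppose that the model is $\kappa$-regular. There is a constant $C_\kappa$ such that:*

1. *Let $0<\alpha<1$, and take $N\ge C_\kappa n(n+\log(1/\alpha))$ independent centered Gaussian samples. In polynomial time one can compute intervals that, with probability at least $1-\alpha$, cover all targets and have length at most*
$$C_\kappa\sqrt{(n+\log(1/\alpha))/N}$$
*for every coefficient with a tsIV of strength at least $1/\kappa$ that uses no known edges.*
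2. *Given access to the digits of $\Sigma_O^\circ$, one can compute to accuracy $\varepsilon$, in time polynomial in $n$ and $\log(1/\varepsilon)$, every coefficient reachable by any sequence of tsIVs of strength at least $1/\kappa$. Auxiliary variables are allowed.*

### 5.2 The Cost of Many Rounds

With exact covariances, each round consumes only $O_\kappa(\log n)$ bits of precision. With samples, the same loss is exponential in the depth. Our last result shows that this obstacle can be purely computational.

**Theorem 5.2.** *There are absolute constants $\kappa_0,\delta_0>0$ for which the following holds. Consider fully measured $\kappa_0$-regular models of in-degree at most two, with a target $\lambda_{xy}^\circ\in\{-1,1\}$, such that:*

1. *Every coefficient is reached by a sequence of auxiliary instrumental sets of strength at least $1/\kappa_0$. In particular, ICs identify every coefficient.*
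2. *Every $\kappa_0$-regular model on the same diagram whose covariance is entrywise within $\delta_0$ of $\Sigma^\circ$ gives $\lambda_{xy}$ the same sign.*

*Fix $0<\beta<1$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds this sign with probability $2/3$ on all such models, given the diagram and any $\hat\Sigma$ with $\|\hat\Sigma-\Sigma^\circ\|\le2^{-n^{1-\beta}}$. The same holds for algorithms given Gaussian samples. The hard instances use $r$ rounds and have input error at most $2^{1-r}$.*

By the second condition, $O(\log n)$ samples determine the sign if computation is unrestricted. Thus an efficient identification criterion does not guarantee an efficient estimator, even when each of its steps uses a strong instrument.

## 6 Conclusion

In well-conditioned models, the hardness of finding a strong tsIV does not extend to computing the effect it identifies. One semidefinite program recovers the values of all strong dimension-free estimands at once, so new formulas of this kind need no search procedure of their own.

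We have not optimized the level of the relaxation, and the program is not practical as stated. It remains open whether the running time can be made polynomial in both $n$ and $\kappa$, and whether regularity is needed away from the nodes that the instrument uses.

## A Appendix

### A.1 Theorems from Previous Works

Besides the max-flow min-cut theorem, we use four results.

**Theorem A.1** (Fortin & Reutenauer, 2004; Ivanyos et al., 2017). *Let $M_0,\dots,M_s$ be real $p\times p$ matrices. Suppose that $\sum_iM_i\otimes Z_i$ is singular for every $t$ and all real $t\times t$ matrices $Z_i$. Then there are subspaces $U,W\subseteq\mathbb R^p$ with $\dim U+\dim W>p$ such that $u^TM_iw=0$ for all $i$, $u\in U$ and $w\in W$.*

It suffices to check the hypothesis with $Z_0=I$, since invertible matrices are dense and an invertible $Z_0$ can be factored out.

**Theorem A.2** (Grötschel et al., 1988). *Suppose that a compact convex set has a polynomial-time separation oracle, lies within distance $2^\ell$ of the origin, and contains some ball of radius $2^{-\ell}$. Then a rational linear function can be optimized over it to accuracy $2^{-\ell}$ in time polynomial in $\ell$, the dimension and the input length.*

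**Theorem A.3** (Vershynin, 2018, Section 4.7). *The sample covariance of $N\ge n+\log(1/\alpha)$ independent centered Gaussian vectors, of dimension at most $n$ and covariance $\Sigma$, has operator-norm error $O\big(\|\Sigma\|\sqrt{(n+\log(1/\alpha))/N}\big)$ with probability at least $1-\alpha$.*

**Theorem A.4** (Valiant & Vazirani, 1986). *If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $2/3$, then $\mathsf{NP}=\mathsf{RP}$.*

### A.2 Inversion

The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, so the Cauchy–Schwarz and triangle inequalities hold. Also $\|Y^T\|_\sim=\|Y\|_\sim$.

**Lemma A.1.** *The following rules hold as long as all declared degrees are at most $d$.*

1. *A constant matrix $Y$ is $\|Y\|$-bounded.*
2. *Bounds add under sums and multiply under products. They are preserved by transposition and by $Y\mapsto I_q\otimes Y$.*
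3. *If $Y$ is $c$-bounded, then $\|YZ\|_\sim\le c\|Z\|_\sim$. If it is also $p\times p$, then $\|Y\|_\sim\le c\sqrt p$ and $|\tilde{\mathbb E}\operatorname{tr}Y|\le cp$.*
4. *Let $z$ be a vector of degree at most $\delta$ with $\|z\|_\sim>0$. Then $f\mapsto\tilde{\mathbb E}[z^Tz\,f]/\|z\|_\sim^2$ is a pseudo-expectation of level $d-\delta$, under which $c$-bounded matrices remain $c$-bounded.*

*Proof.* For (1), the polynomial $z^T(\|Y\|^2I-Y^TY)z$ is a sum of squares, and likewise for $Y^T$. Rule (2) follows from the triangle inequality, composition, and summation over blocks. For (3), apply the definition to each column of $Z$. Then take $Z=I$ and use $\tilde{\mathbb E}\operatorname{tr}Y=\langle I,Y\rangle$. For (4), multiply each test polynomial by a coordinate $z_i$, apply the original inequality, and sum over $i$. ∎

**Proof of Theorem 3.1.**

*Step 1: an approximate idempotent.* Put
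$$\Xi=I-\Phi\Psi,\qquad \Psi_1=\Psi(I+\Xi),\qquad \Delta=I-\Psi_1\Phi .$$
Then $\Phi\Psi_1=I-\Xi^2$. Consequently,
$$Z:=\Delta^2-\Delta=-\Psi_1\Xi^2\Phi,\qquad \operatorname{tr}\Delta=p-\operatorname{tr}(\Phi\Psi_1)=\operatorname{tr}\Xi^2 .$$
Set $c=1+2a^2$ and $\zeta=2a^2\varepsilon^2$. By Lemma A.1, $\Delta$ is $c$-bounded, $Z$ is $\zeta$-bounded, and $\tilde{\mathbb E}\operatorname{tr}\Delta\le p\zeta$.

*Step 2: a contracting sequence.* Let $\Theta=I-\Delta\Delta^T/c^2$ and $\bar\Theta=I-\Delta^T\Delta/c^2$. For any matrix $Y$,
$$\|\Theta Y\|_\sim^2=\|Y\|_\sim^2-\frac{2}{c^2}\|\Delta^TY\|_\sim^2+\frac1{c^4}\|\Delta\Delta^TY\|_\sim^2\le\|Y\|_\sim^2-\frac1{c^2}\|\Delta^TY\|_\sim^2.\tag{4}$$
Thus $\Theta$ is $1$-bounded, and so is $\bar\Theta$ by the same computation. Moreover, $\langle Y,\Theta Y\rangle\ge0$ because $\Delta$ is $c$-bounded. Since $\Theta$ is symmetric, $\langle Y,\Theta^jY\rangle\ge0$ for every $j$.

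Define $\Delta_j=\Theta^j\Delta=\Delta\bar\Theta^j$. Then $\|\Delta_j\|_\sim\le c\sqrt p$ and $\Delta\Delta_j=\Delta_j+Z\bar\Theta^j$. Hence
$$\|\Delta_j\|_\sim^2=\langle\Delta^T\Delta_j,\Delta_j\rangle-\langle\Delta_j,Z\bar\Theta^j\rangle\le\tfrac12\|\Delta^T\Delta_j\|_\sim^2+\tfrac12\|\Delta_j\|_\sim^2+cp\zeta .$$
Substituting the resulting lower bound on $\|\Delta^T\Delta_j\|_\sim^2$ into (4) gives
$$\|\Delta_{j+1}\|_\sim^2\le(1-c^{-2})\|\Delta_j\|_\sim^2+2p\zeta/c .$$
With $\ell=\lceil c^2\ln(4c^4)\rceil$, we obtain
$$\|\Delta_\ell\|_\sim^2\le\frac{\|\Delta\|_\sim^2}{4c^4}+2cp\zeta.\tag{5}$$

*Step 3: following the trace.* Let $\tau_j=\tilde{\mathbb E}\operatorname{tr}\Delta_j$. By cyclicity of the trace,
$$c^2(\tau_j-\tau_{j+1})=\tilde{\mathbb E}\operatorname{tr}(\Delta^T\Theta^j\Delta^2)=\langle\Delta,\Theta^j\Delta\rangle+\langle\Delta,\Theta^jZ\rangle .$$
The first term is nonnegative, and equals $\|\Delta\|_\sim^2$ when $j=0$. The second is at least $-cp\zeta$. Summing over $j<\ell$ yields
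$$\tau_0-\tau_\ell\ge\|\Delta\|_\sim^2/c^2-\ell p\zeta/c.\tag{6}$$
Using $\Delta=\Delta^2-Z$ and then (5),
$$\tau_\ell=\langle\Delta^T,\Delta_\ell\rangle-\tilde{\mathbb E}\operatorname{tr}(\Theta^\ell Z)\ge-\frac{\|\Delta\|_\sim^2}{4c^2}-c^2\|\Delta_\ell\|_\sim^2-p\zeta\ge-\frac{\|\Delta\|_\sim^2}{2c^2}-(2c^3+1)p\zeta .$$
Combining this with (6) and $\tau_0\le p\zeta$ gives
$$\|\Delta\|_\sim^2\le2c^2\,(2+2c^3+\ell/c)\,p\zeta .$$
Finally, $I-\Psi\Phi=\Delta+\Psi\Xi\Phi$, and the last term has seminorm at most $a^2\varepsilon\sqrt p$. Every matrix whose seminorm was used has declared degree at most $(8\ell+8)\delta$. Since $c$ and $\ell$ are polynomially bounded in $a$, the theorem follows. ∎

### A.3 NP-Hardness of Finding Strong tsIVs

**Proof of Theorem 4.1.** Construct the diagram as follows.

- For each variable $i$, create a root $u_i$ and two *value nodes*, one for each truth value.
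- For each clause $j$, create a root $w_j$ and one *literal node* for each of its literals.
- Let $\mathcal U=\{u_i\}$, $\mathcal W=\{w_j\}$ and $x=w_1$, and add a node $y$.
- Each literal node has parents $\mathcal U$. Each value node has parents $\mathcal W\setminus\{x\}$. The parents of $y$ are $\mathcal W$.
- All pairs have a bidirected edge, with two exceptions. A literal node is not a sibling of $y$, and it is a sibling of a value node only if that value falsifies the literal.

Let $\Omega$ have unit diagonal. Put $1/4$ between $u_i$ and each of its value nodes, and between $w_j$ and each of its literal nodes. Put zero elsewhere. Take any rational $\Lambda$ supported on $D$ with $\|\Lambda\|\le1/2$.

The off-diagonal support of $\Omega$ consists of disjoint stars with at most three leaves. Its eigenvalues therefore lie in $[1/2,3/2]$, and those of $\Sigma$ lie in $[2/9,6]$. The model is $9$-regular.

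*Part 1.* An IC for an edge into $v$ needs sources that cannot be reached from $v$ or its siblings by a directed path, possibly of length zero. Here every root is a sibling of every other node, and every node is a root or a child of one. No source is admissible.

*Part 2.* Fix a satisfying assignment. Let $S$ consist of $\mathcal U$ and one true literal node per clause. Let $T$ consist of $\mathcal W\setminus\{x\}$ and the assigned value nodes. Put $k=|\mathcal U|+|\mathcal W|$.

After deleting $x'\to y'$, the top copy of $\mathcal U$ and the bottom copy of $\mathcal W\setminus\{x\}$ form a cut of size $k-1$. Thus $(S,T)$ is a tsIV of order $k$. Both $S$ and $T_x=T\cup\{x\}$ are closed under taking parents, so
$$\Sigma_{S,T_x}=R_{S,S}^{-T}\,\Omega_{S,T_x}\,R_{T_x,T_x}^{-1}.$$
The middle factor is $1/4$ times a permutation matrix, and $\|R\|\le3/2$. The strength is at least $\frac14\cdot\frac49=\frac19$.

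*Part 3.* Let $(S,T)$ have order $k$ and positive strength. Compute a minimum cut, with top part $C_1$ and bottom part $C_2$, so that $|C_1|+|C_2|\le k-1$. After removing the cut, let $\mathcal A$ be the top nodes reachable from $S$, and let $\mathcal B$ be the bottom nodes that reach $T'\cup\{y'\}$. Viewed in $G$, these sets are disjoint and have no bidirected edge between them.

Expanding the structural equations shows that $X_S$ lies in the span of $(\epsilon_{\mathcal A},X_{C_1})$. As $y$ has no children, $X_T$ lies in the span of $(\epsilon_{\mathcal B},X_{C_2\setminus\{y\}})$. Hence the cross-covariance of
$$(\epsilon_{\mathcal A},X_{C_1})\quad\text{and}\quad(\epsilon_{\mathcal B},X_{C_2\setminus\{y\}},X_x)\tag{7}$$
has rank at least $k$.

Since $\Omega_{\mathcal A,\mathcal B}=0$, that rank is at most $|C_1|+|C_2\setminus\{y\}|+1$. This forces $y\notin C_2$, and so $y\in\mathcal B$. Also $\mathcal A\ne\emptyset$, since otherwise the rank is at most $|C_1|<k$.

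It follows that $\mathcal A$ consists of literal nodes, and $\mathcal B$ of value nodes and $y$. Their parents must be cut, which gives $\mathcal U\subseteq C_1$ and $\mathcal W\setminus\{x\}\subseteq C_2$.

Delete from (7) the rows and columns for the other cut nodes. There are at most $k-|\mathcal U|-|\mathcal W|$ of them. The remaining matrix is $\Omega_{\mathcal A\cup\mathcal U,\,\mathcal B\cup\mathcal W}$, and its rank is at least $|\mathcal U|+|\mathcal W|$. By construction, this rank is the number of clauses represented in $\mathcal A$ plus the number of variables represented in $\mathcal B$. So all clauses and variables are represented.

Give each variable a value found in $\mathcal B$. No such value falsifies a literal in $\mathcal A$, so every clause is satisfied. ∎

### A.4 Dimension-Free Estimands

**Proof of Lemma 5.1.** In a $t$-dimensional model, give the flow graph matrix weights: $\Lambda_{uv}^T$ on top, $\Omega_{uv}$ across, and $\Lambda_{uv}$ on the bottom. Multiplying weights in path order again gives the cross-covariances. The deleted edges do not affect paths to $T'$, because $T$ contains neither $y$ nor its descendants. The matrix of path sums from $S$ to $T'\cup\{y'\}$ is therefore
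$$\big(\Sigma_{S,T},\ \ \Sigma_{S,y^*}-\Sigma_{S,x}\Lambda_{xy}\big).\tag{8}$$
Split each path at its first visit to a minimum vertex cut. This factors (8) through at most $k-1$ blocks, so its rank is at most $(k-1)t$.

For the true model, this bound and positive strength show that $\Sigma^\circ_{S,T}$ has rank $k-1$ and $\Sigma^\circ_{S,T\cup\{x\}}$ has rank $k$. Let the columns of $Z$ be an orthonormal basis for the row space of the first matrix. Let those of $Y$ be an orthonormal basis for the column space of the second. Define
$$L=\frac{Y^T(\Sigma_{S,T}Z,\ \Sigma_{S,x})}{\|A_S\|},\qquad c=\frac{Y^T\Sigma_{S,y^*}}{\|A_S\|},\qquad b=-e_k,\qquad a=0 .$$
This is an estimand with $q=1$ and $m=k\le n$. It has $\|F_0\|=1$ and $\|P\|\le1$. The coefficient vector of $y^*$ has norm at most $\|R^\circ\|\le\kappa$, so $\|Q\|\le1+\kappa$. The least singular value of $L(\Sigma_O^\circ)$ equals the strength. Hence the estimand is $2\kappa$-strong.

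Suppose that $L$ is invertible in a $t$-dimensional model. Its first $k-1$ block columns then have rank $(k-1)t$. By the rank bound on (8), they span $Y^T(\Sigma_{S,y^*}-\Sigma_{S,x}\Lambda_{xy})$. The last block of $L^{-1}c$ is therefore $\Lambda_{xy}$, as required. ∎

We now turn an arbitrary estimand into a matrix that is affine in the parameters. Fix a $\kappa$-strong estimand for a target $g$. Let $E$ be the $(m+1)\times(m+1)$ matrix whose only nonzero entry is a $1$ in the lower right corner. Put $\mathbf H=I_{q+1}\otimes H$ and $\mathbf K=I_{q+1}\otimes K$. We can write
$$F(K_O)-gE=F_1+P_1^T\mathbf KQ_1,\tag{9}$$
where $P_1,Q_1$ are constant and have norm at most $\kappa+1$.

For a direct effect, pad $P,Q$ with zero rows and take $F_1=F_0-\lambda_{xy}E$. For a total effect, take $F_1=F_0$ and use the additional copy of $K$ to supply $-gE$. Define
$$M=\begin{pmatrix}\mathbf H&Q_1\\-P_1^T&F_1\end{pmatrix}.$$
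It has $p+1$ rows, where $p=2n(q+1)+m\le4(m+nq)$. Let $M^{\mathcal E}$ denote $M$ with the coefficients in $\mathcal E$ fixed at their true values.

**Lemma A.2.** *If the estimand is dimension-free given $\mathcal E$, there are constant matrices $U,W$, each with orthonormal columns and with $p+2$ columns in total, such that $U^TM^{\mathcal E}W=0$ identically.*

*Proof.* Consider $t$-dimensional models with the known coefficients fixed, lying near the true model tensored with $I_t$. There $L$ is invertible. By (2), (9) and two Schur complements,
$$\det M^{\mathcal E}=\det\mathbf H\cdot\det L\cdot\det(\text{value}-\text{target})=0 .$$
The determinant is a polynomial in the free entries of the blocks, and it vanishes on an open set. It therefore vanishes for all complex blocks, subject only to the transposition relations in $H$.

We next remove these relations. Treat $\Lambda_e$ and $\Lambda_e^T$ as separate variables, and likewise $\Omega_{uv}$ and $\Omega_{vu}$ for $u\ne v$. Let $i\mapsto\bar i$ exchange partner variables and fix each $\Omega_{vv}$. We have shown that $M^{\mathcal E}$ is singular at every complex tuple satisfying $Z_{\bar i}=Z_i^T$.

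Suppose that it is invertible at some unrestricted real tuple. It is then invertible at a generic tuple of the same dimension. We may thus choose $(Z_i)$ so that it is invertible at both $(Z_i)$ and $(Z_{\bar i}^T)$. It follows that it is invertible at the tuple
$$Y_i=\begin{pmatrix}Z_i&0\\0&Z_{\bar i}^T\end{pmatrix}.$$
With $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, we have $J^{-1}Y_i^TJ=Y_{\bar i}$. Write $J=\Pi^T\Pi$ over $\mathbb C$. Then
$$(\Pi Y_i\Pi^{-1})^T=\Pi Y_{\bar i}\Pi^{-1}.$$
The conjugated tuple satisfies the transposition relations. Simultaneous conjugation preserves invertibility, so this is a contradiction.

Theorem A.1 now applies. Shrink its subspaces until their dimensions sum to $p+2$, and choose orthonormal bases. ∎

### A.5 Correctness of the Algorithm

**Lemma A.3.** *Assume the hypotheses of Theorem 5.1. Let $g$ have a $\kappa$-strong estimand of size at most $\nu$ that is dimension-free given $\mathcal E$. Let $\tilde{\mathbb E}$ have level $\kappa^{c_1}$ and satisfy (3), with $\lambda_e-\lambda_e^\circ$ being $w$-bounded for each $e\in\mathcal E$. Put $\varepsilon=\eta+n^2w$. There is a constant $C_1=\kappa^{O(1)}$ such that*
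$$C_1\varepsilon\le\nu^{-1/2}\quad\Longrightarrow\quad|\tilde{\mathbb E}g-g^\circ|\le C_1\varepsilon .$$

*Proof.* Call a matrix *tame* if it has declared degree $O(1)$ and is $\kappa^{O(1)}$-bounded. Write $Y\approx Z$ if $Y-Z$ has declared degree $O(1)$ and is $\kappa^{O(1)}\varepsilon$-bounded. All implied constants are absolute. By Lemma A.1, multiplication by a tame matrix preserves $\approx$. We use only a fixed number of such operations.

*Step 1: factor $M$.* The matrix $M$ is tame. The difference $M-M^{\mathcal E}$ is a sum of at most $n^2$ terms $(\lambda_e-\lambda_e^\circ)M_e$, where each $M_e$ is constant and has norm at most one. Lemma A.2 gives $U^TMW\approx0$.

Complete $U$ and $W$ to orthonormal bases by $U_\perp$ and $W_\perp$. Then
$$M\approx\begin{pmatrix}U_\perp&UU^TMW_\perp\end{pmatrix}\begin{pmatrix}U_\perp^TM\\W_\perp^T\end{pmatrix}.\tag{10}$$
Both factors are tame. The inner dimension is $2(p+1)-(p+2)=p$.

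*Step 2: diagonalize $M$.* Since $KH-I=(HK-I)^T$, we have $\mathbf{KH}\approx I$. Using (9),
$$\begin{pmatrix}\mathbf K&0\\P_1^T\mathbf K&I\end{pmatrix}M\begin{pmatrix}I&-\mathbf KQ_1\\0&I\end{pmatrix}\approx\begin{pmatrix}I&0\\0&F(K_O)-gE\end{pmatrix}.$$
The matrix $K_O-\Sigma_O^\circ$ is $3\eta$-bounded, so $F(K_O)\approx F(\Sigma_O^\circ)$. Let $L,b,c$ now denote the constant blocks of $F(\Sigma_O^\circ)$. Because the estimand has value $g^\circ$,
$$\begin{pmatrix}L^{-1}&0\\-b^TL^{-1}&1\end{pmatrix}\big(F(\Sigma_O^\circ)-gE\big)\begin{pmatrix}I&-L^{-1}c\\0&1\end{pmatrix}=\begin{pmatrix}I&0\\0&g^\circ-g\end{pmatrix}.$$
All four multipliers are tame. Applying them to (10) yields tame $p\times p$ matrices $\Phi,\Psi$ and tame vectors $\phi,\psi$ with
$$\begin{pmatrix}\Phi\\\phi^T\end{pmatrix}\begin{pmatrix}\Psi&\psi\end{pmatrix}\approx\begin{pmatrix}I_p&0\\0&g^\circ-g\end{pmatrix}.$$
In particular,
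$$\Phi\Psi\approx I,\qquad\Phi\psi\approx0,\qquad\phi^T\psi\approx g^\circ-g.\tag{11}$$

*Step 3: count dimensions.* We claim that $\|\psi\|_\sim\le\kappa^{O(1)}\varepsilon$. We may assume that this seminorm is positive. Reweight $\tilde{\mathbb E}$ by $\psi^T\psi$ as in Lemma A.1(4).

For sufficiently large $c_1$ and $C_1$, Theorem 3.1 applies to $\Phi,\Psi$ under the reweighted functional. With $Y=I-\Psi\Phi$, it gives
$$\|Y\psi\|_\sim^2\le\tilde{\mathbb E}\big[\psi^T\psi\cdot\operatorname{tr}(Y^TY)\big]\le\kappa^{O(1)}p\,\varepsilon^2\,\|\psi\|_\sim^2 .$$
The first inequality holds because the difference is a sum of squares, by Lagrange's identity applied to each row of $Y$.

Since $p\le4\nu$ and $C_1\varepsilon\le\nu^{-1/2}$, a sufficiently large $C_1$ makes the right side at most $\frac14\|\psi\|_\sim^2$. Now $\psi=Y\psi+\Psi(\Phi\psi)$, so (11) implies
$$\|\psi\|_\sim\le\tfrac12\|\psi\|_\sim+\kappa^{O(1)}\varepsilon .$$
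This proves the claim. The last relation in (11) then gives
$$|\tilde{\mathbb E}g-g^\circ|\le\|g-g^\circ\|_\sim\le\kappa^{O(1)}\varepsilon .$$
Enlarging $C_1$ if necessary completes the proof. ∎

**Proof of Theorem 5.1.**

*Coverage.* The true matrices $H^\circ$ and $K^\circ=(H^\circ)^{-1}$ have norm at most $2\kappa$. Evaluation at the true point therefore satisfies (3). By induction on the rounds, it satisfies every added constraint. Each true target value lies in its interval, at distance at least $\eta$ from the endpoints.

*Running time.* There are $O(n^2)$ unknowns, and hence $n^{O(d)}$ nonconstant monomials of degree at most $2d$. Their pseudo-expectations are the coordinates of the feasible set. The constraints are rational linear matrix inequalities of size $n^{O(d)}$, which give a separation oracle.

Every unknown is an entry of $H$ or $K$ up to sign, so it is $3\kappa$-bounded. Lemma A.1 and Cauchy–Schwarz bound all coordinates by $(3\kappa)^{2d}$.

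For the inner ball, consider the cube of half-width $\eta/(20\kappa n)$ around the true point. Within it, $H$ and $K$ change by at most $\eta/(10\kappa)$ in operator norm. Evaluation at any point of the cube is therefore feasible in every round.

The cube contains a rational grid with $2d+1$ values per axis and coordinates of polynomial bit length. No nonzero polynomial of degree at most $2d$ vanishes on this grid, so its evaluation vectors affinely span the coordinate space. The feasible set thus contains a full-dimensional simplex whose vertices have polynomial bit length. Hence it contains a ball of radius $2^{-\ell}$, with $\ell$ polynomial in $n^d$ and the input length.

Theorem A.2 computes each optimum to accuracy $\eta/8$. We choose the interval endpoints to be multiples of $\eta/8$, so bit lengths do not grow between rounds.

*Length.* Take $C=4C_1+4$. In the first round, Lemma A.3 with $\mathcal E=\emptyset$ and $w=0$ gives length at most $2C_1\eta+4\eta\le w_1$ for every target of depth one.

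Suppose that after round $j<r$, all edges of depth at most $j$ have intervals of length at most $w_j$. In the next round, their differences $\lambda_e-\lambda_e^\circ$ are $w_j$-bounded. Here $\varepsilon=\eta+n^2w_j\le2n^2w_j$, so
$$C_1\varepsilon\le w_{j+1}\le\nu^{-1/2}.$$
Lemma A.3 applies to every target of depth at most $j+1$. It gives length at most $4C_1n^2w_j+4\eta\le w_{j+1}$. ∎

**Proof of Corollary 5.1.** By Lemma 5.1, we may apply Theorem 5.1 with $2\kappa$ in place of $\kappa$ and with $\nu=2n$.

For the first part, take $r=1$ and choose $\eta$ from Theorem A.3, allowing a constant factor for rounding $\hat\Sigma$. The lower bound on $N$ ensures that $w_1\le(2n)^{-1/2}$.

For the second part, every reachable coefficient has depth at most $r=|D|$. Choose $\eta$ so that $w_r\le\min\{\varepsilon,(2n)^{-1/2}\}$. This requires $O_\kappa(n^2\log n+\log(1/\varepsilon))$ digits of each covariance. ∎

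### A.6 Hardness for Many Rounds

**Proof of Theorem 5.2.** Start from a uniquely satisfiable formula. Introduce variables for its gates, and replace repeated occurrences by copies linked in a cycle of implications. These steps preserve uniqueness. We obtain a CNF formula of size $s$ in which each clause has at most three literals, on distinct variables, and each variable occurs a bounded number of times.

*Encoding equations.* We use the covariance encoding of Dörfler et al. (2024). A *cell* is a main node with zero, one or two private root parents. Its *unknowns* are the coefficients from those parents. All pairs of nodes have bidirected edges, except designated pairs of main nodes. A missing edge between main nodes $u$ and $v$ imposes
$$(1,-\lambda_u^T)\,\Sigma_{[u],[v]}\,(1,-\lambda_v^T)^T=0,$$
where $[u]$ is the cell of $u$ and $\lambda_u$ lists its unknowns. By choosing this block of $\Sigma$, we can impose any equation that is affine in each cell's unknowns.

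For each Boolean variable, use three cells with unknowns $t,t',t''$ and equations
$$t=t',\qquad t'=t'',\qquad tt''=1 .$$
For a clause with $j$ literals, use a cell with unknowns $\mu_1,\dots,\mu_{j-1}$, and put $\mu_j=1-\sum_{i<j}\mu_i$. Impose $\mu_i(1-l_i)=0$ for each $i\le j$, where $l_i=\pm t$ represents the $i$th literal.

The satisfying assignment gives a solution with $t=\pm1$ and with $\mu$ the indicator of a true literal. We take these as the true coefficients.

*Adding instruments.* For each unknown $z$ above, add a chain consisting of a parentless cell and $h$ cells with unknowns $z_1,\dots,z_h$. Impose, between consecutive cells,
$$z_1=2^{-h}z^\circ,\qquad z_{i+1}=2z_i\quad(1\le i<h),\qquad z=2z_h .$$
All true coefficients have absolute value at most one, and $n=O(sh)$.

Let $\Sigma^\circ=I+\gamma Z$, where the symmetric matrix $Z$ holds the coefficients of all the equations and is zero elsewhere. Each cell takes part in a bounded number of equations, whose coefficients are bounded. A small absolute constant $\gamma>0$ therefore ensures $\|\gamma Z\|\le1/2$.

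The matrix $R^\circ$ is block diagonal over cells, and both it and its inverse have norm less than three. Thus $\Omega^\circ=(R^\circ)^T\Sigma^\circ R^\circ$ has the required zeros, and the model is $\kappa_0$-regular for an absolute constant $\kappa_0\ge2/\gamma$.

*Condition 1.* Once a chain cell is solved, its auxiliary variable equals its error. This error is uncorrelated with the next cell's error and has covariance $\pm\gamma$ with the relevant parent. For a cell with two parents, its two chains give a diagonal covariance matrix with entries $\pm\gamma$.

These are auxiliary instrumental sets of strength at least $\gamma/2$. They solve all coefficients in $r=h+1$ rounds. ICs subsume auxiliary instrumental sets (Kumor et al., 2019).

*Condition 2.* Any $\kappa_0$-regular model has coefficients bounded by $\kappa_0$. If its covariance is entrywise within $\delta_0$ of $\Sigma^\circ$, it satisfies each equation up to error $O(\delta_0\kappa_0^2/\gamma)$.

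For a sufficiently small absolute $\delta_0$, every $t$ is then close to $\pm1$. In each clause some $\mu_i$ is at least $1/3$, which forces $l_i>0$. The signs of the $t$ therefore satisfy the formula. By uniqueness, they are the true signs.

*The reduction.* The diagram does not depend on the satisfying assignment, and $\Sigma^\circ$ depends on it only through the constants $2^{-h}z^\circ$. Replace these constants by zero to obtain $\hat\Sigma$. It is computable from the formula. The altered entries lie on disjoint pairs of nodes, so $\|\hat\Sigma-\Sigma^\circ\|\le2^{-h}$.

Choose $h=s^{\lceil2/\beta\rceil}$. Then $h\ge n^{1-\beta}$ for all large $s$. An algorithm as in the statement, amplified and run with each $t$ as its target, would recover the satisfying assignment. Theorem A.4 gives $\mathsf{NP}=\mathsf{RP}$.

Finally, the centered Gaussian distributions with covariances $\Sigma^\circ$ and $\hat\Sigma$ have Kullback–Leibler divergence $O(n4^{-h})$. By Pinsker's inequality, polynomially many samples from them have total variation distance $o(1)$. The reduction can therefore supply samples drawn with covariance $\hat\Sigma$, which proves the claim for sample-based algorithms. ∎
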